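\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp convex counterexamples to global convergence\\ of bounded factor width hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Josz found a convex quadratic problem on the disc for which the SDSOS and r-SDSOS hierarchies do not converge. These hierarchies use squares of polynomials with two terms. We determine exactly how many terms are needed, in every dimension $n$ and every even degree $2d$. For any constraints with a strictly feasible point, there is a sum-of-squares-convex objective of degree $2d$ on which squares of polynomials with $k$ terms, of unrestricted degree, give convergence if and only if $k\ge\binom{n+d}{d}$. This is the full size of the moment matrix. If premultiplication by $(x_1^2+\dots+x_n^2)^r$ is allowed, the exact threshold on the unit ball is $\sum_{i=0}^d\binom{n-1}{i}(d+1-i)$. We also give a single convex quartic problem on which the hierarchy without premultiplier fails for all $k$, with a gap of at least $k^{-4-o(1)}$.
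\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,g_1,\dots,g_m\in\R[x]$, where $x=(x_1,\dots,x_n)$. We study relaxations of the problem
\begin{equation}\label{eq:pop}
\inf_{x\in K} f(x),\qquad K:=\{x\in\R^n : g_1(x)\ge0,\dots,g_m(x)\ge0\}.
\end{equation}
A point $a$ is \emph{strictly feasible} if $g_i(a)>0$ for all $i$. Such points exist whenever $K$ has nonempty interior and no $g_i$ is the zero polynomial. We put $g_0:=1$, write $\|x\|$ for the Euclidean norm, and write $|\alpha|:=\sum_i|\alpha_i|$ for $\alpha\in\mathbb Z^n$.

The Lasserre relaxation of order $d$ \cite{lasserre01} maximizes $\lambda$ subject to $f-\lambda=\sum_{i=0}^m\sigma_ig_i$, where the $\sigma_i$ are sums of squares and $\deg(\sigma_ig_i)\le2d$. Its largest matrix has size $\binom{n+d}{d}$. When one constraint is a ball constraint $R^2-\|x\|^2\ge0$, these bounds converge to the infimum by Putinar's theorem \cite{putinar}.

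One can trade the large matrices for many small ones by limiting the number of terms in each square. Let $\Sigma_k$ be the cone of sums of squares of polynomials with at most $k$ terms. Its elements are the polynomials that have a Gram matrix of factor width at most $k$ \cite{boman,gks}, and we call $k$ the \emph{width}. On the moment side, only the principal submatrices of size at most $k$ are required to be positive semidefinite. Define
\begin{align*}
Q_k&:=\Big\{\sum_{i=0}^m\sigma_ig_i : \sigma_0,\dots,\sigma_m\in\Sigma_k\Big\},\\
\lambda_k(f)&:=\sup\{\lambda : f-\lambda\in Q_k\},\\
\mu_k(f)&:=\sup\{\lambda : \|x\|^{2r}(f-\lambda)\in Q_k\text{ for some }r\in\mathbb N\}.
\end{align*}
No bound is placed on the degrees or on the number of squares. Thus $\lambda_k(f)$ is the limit of the \emph{hierarchy of width $k$}, and $\mu_k(f)\ge\lambda_k(f)$ is the limit of the \emph{r-hierarchy of width $k$}. In both definitions, any number below an admissible $\lambda$ is admissible. The cone $\Sigma_2$ is the SDSOS cone of Ahmadi and Majumdar \cite{am}, and it contains their DSOS cone.

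The following is known about these hierarchies.
\begin{enumerate}
\item Josz \cite{josz} proved that $\lambda_2(f)$ and $\mu_2(f)$ lie strictly below the minimum of $f=(x_1+x_2-2)^2$ on the unit disc, although the first Lasserre relaxation is exact. Ahmadi and Majumdar \cite{response} pointed out that a result of \cite{am} gives a quadratic example on the sphere in $\R^3$.
\item Gouveia, Kova\v cec and Saee \cite{gks} extended the latter example to every $k$. They showed that if $q$ is a symmetric quadratic form and $\|x\|^{2r}q\in\Sigma_k$, then $q\in\Sigma_k$.
\item Goel and Reznick \cite{gr} showed that, among forms of a given degree, the cones $\Sigma_k$ increase strictly until $k$ reaches the number of available monomials. This concerns exact representations without constraints or premultipliers, where squares of higher degree cannot occur.
\item Putinar's theorem also fails for sums of nonnegative circuit polynomials, a cone containing $\Sigma_2$ \cite{dkw,kw}. Averkov \cite{averkov} showed that this cone does not approximate all nonnegative polynomials uniformly.
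\end{enumerate}

These results leave open how much width can be saved by raising the order, by adding redundant constraints, or by premultiplying. We show that in the worst case the first two devices save nothing, even for convex objectives. On the ball we compute the exact saving due to the third. The theorem of Josz corresponds to two variables, degree two and width two.

The counterexamples and the two thresholds are stated in Section~\ref{sec:counter} and proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} treats a problem that defeats all widths, the size of the gap, and the scope of the results. Section~\ref{sec:concl} is a summary.

\section{Counterexamples}\label{sec:counter}

Fix $n,d\ge1$ and any constraints $g_1,\dots,g_m$ with a strictly feasible point. Choose a strictly feasible point $a\ne0$ and nonzero reals $c_1,\dots,c_n$ with $\sum_ic_ia_i=1$. The problem is
\begin{equation}\label{eq:main}
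\boxed{\ \inf_{x\in\R^n}\ (c_1x_1+\dots+c_nx_n-1)^{2d}\quad\text{subject to}\quad g_1(x)\ge0,\ \dots,\ g_m(x)\ge0.\ }
\end{equation}
Put $\ell:=\sum_ic_ix_i-1$ and $f:=\ell^{2d}$. The problem has the following features:
\begin{enumerate}
\item $f$ is sum-of-squares-convex, that is, its Hessian equals $AA^T$ for a polynomial matrix $A$;
\item the minimum is $0$, and it is attained at $a$;
\item Slater's condition holds;
\item the single square $(\ell^d)^2$ is an exact Lasserre certificate of order $d$.
\end{enumerate}
For $\nu\ge0$ define
\begin{equation}\label{eq:W}
W(\nu,d):=\sum_{i=0}^{d}\binom{\nu}{i}(d+1-i).
\end{equation}
This counts the monomials of degree at most $d$ in $\nu+1$ variables that are multilinear in the first $\nu$ of them.

\begin{theorem}\label{thm:main}
In problem \eqref{eq:main}, let $\nu\in\{0,\dots,n-1\}$ be the number of zero coordinates of $a$.
\begin{enumerate}
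\item[(i)] If $k<\binom{n+d}{d}$, then $\lambda_k(f)<0$. Otherwise $\lambda_k(f)=0$.
\item[(ii)] If $k<W(\nu,d)$, then $\mu_k(f)<0$. In particular, $\mu_k(f)<0$ whenever $k\le d$.
\item[(iii)] If one constraint is $R^2-\|x\|^2\ge0$ and $k\ge W(n-1,d)$, then $\mu_k(f)=0$. In fact, for every objective, $\mu_k$ is then at least the Lasserre bound of order $d$.
\end{enumerate}
The strict inequalities in (i) and (ii) also hold for the strongly convex objective $f+\eta\|x-a\|^2$, for all sufficiently small $\eta>0$.
\end{theorem}

Appending the products $\prod_{i\in I}g_i$, $I\subseteq\{1,\dots,m\}$, to the constraints keeps $a$ strictly feasible. The theorem therefore covers certificates of Schm\"udgen type as well.

\begin{corollary}\label{cor:ball}
Take the single constraint $1-\|x\|^2\ge0$. The least width that gives convergence for all sum-of-squares-convex objectives of degree at most $2d$ is
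\[
\binom{n+d}{d}\quad\text{for the hierarchy,}\qquad\qquad W(n-1,d)\quad\text{for the r-hierarchy.}
\]
In both cases $(2x_1+\dots+2x_n-1)^{2d}$ is a counterexample for every smaller width.
\end{corollary}

\begin{proof}
For the counterexample, take $a=(0,\dots,0,\frac12)$ in (i) and (ii). Conversely, on the ball the Lasserre relaxation of order $d$ is exact for sum-of-squares-convex objectives of degree at most $2d$ \cite{lasserre09}. It has width $\binom{n+d}{d}$, and (iii) applies to it.
\end{proof}

For $n=2$ and $d=1$ both thresholds equal $3$, so the DSOS, SDSOS, r-DSOS and r-SDSOS hierarchies all fail. For quartics in ten variables the thresholds are $66$ and $57$. For fixed $n$ and large $d$ they grow like $d^n/n!$ and $2^{n-1}d$.

\section{Proof}\label{sec:proof}

The difficulty is that certificates for $f+\varepsilon$ may have degrees tending to infinity as $\varepsilon\to0$. We first show that bounded width restores compactness, so that one can extract a single sparse Laurent polynomial vanishing to order $d$ where $\ell$ does. We then count its terms. For the r-hierarchy we do this on a union of lines, on which the premultiplier becomes a monomial. Write $\R^*:=\R\setminus\{0\}$.

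\subsection{Passing to the limit}

The first lemma is in the spirit of the classical coefficient estimates for M\"untz polynomials; see \cite[Chapter 4]{bebook}.

\begin{lemma}\label{lem:coef}
Let $U\subset(\R^*)^N$ be a compact neighborhood of a point $a$, and let $k\ge1$. There are $\delta,C>0$ such that every Laurent polynomial $p=\sum_{\alpha\in\mathbb Z^N}p_\alpha y^\alpha$ with at most $k$ terms satisfies
\[
|p_\alpha a^\alpha|\le Ce^{-\delta|\alpha|}\,\|p\|_{L^2(U)}\qquad\text{for all }\alpha\in\mathbb Z^N.
\]
\end{lemma}

\begin{proof}
Substitute $y_i=a_ie^{u_i}$, and choose $\delta$ so that $[-4\delta,4\delta]^N$ is mapped into $U$. Then $p$ becomes $q(u)=\sum_\alpha q_\alpha e^{\alpha\cdot u}$ with $q_\alpha=p_\alpha a^\alpha$. Put $h:=\delta/k$ and fix an exponent $\alpha$ of $q$. For each other exponent $\beta$ of $q$, choose a vector $\tau$ of length $h$ along a coordinate axis with $(\alpha-\beta)\cdot\tau\ge h$. The operator
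\[
(D_\beta\varphi)(u):=\frac{\varphi(u+\tau)-e^{\beta\cdot\tau}\varphi(u)}{e^{\alpha\cdot\tau}-e^{\beta\cdot\tau}}
\]
multiplies each exponential by a scalar. It annihilates $e^{\beta\cdot u}$ and fixes $e^{\alpha\cdot u}$. Both of its coefficients have absolute value at most $e^{h|\alpha|}/(1-e^{-h})$. Applying all the $D_\beta$ to $q$ gives
\[
|q_\alpha|e^{\alpha\cdot u}\le(1-e^{-h})^{-k}e^{\delta|\alpha|}\sum_{\tau'}|q(u+\tau')|,
\]
where the sum is over at most $2^k$ shifts $\tau'\in[-\delta,\delta]^N$ that do not depend on $u$. On one of the corner cubes of side $\delta$ in $[-3\delta,3\delta]^N$ we have $\alpha\cdot u\ge2\delta|\alpha|$. Integrate over that cube and apply the Cauchy--Schwarz inequality. The Jacobian of the substitution is bounded above and below, so the claim follows.
\end{proof}

Let $U'$ be the image of $[-\delta/2,\delta/2]^N$ under this substitution. Then
\begin{equation}\label{eq:dom}
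|p_\alpha y^\alpha|\le Ce^{-\delta|\alpha|/2}\,\|p\|_{L^2(U)}\qquad(y\in U'),
\end{equation}
and the right-hand side is summable over $\alpha\in\mathbb Z^N$.

We need to allow sign variables as well. For $N\ge1$ and $\nu\ge0$, let $\mathcal L_k$ be the set of functions
\[
p(y,z)=\sum_{\alpha\in\mathbb Z^N}\ \sum_{S\subseteq\{1,\dots,\nu\}}p_{\alpha,S}\,y^\alpha z^S,\qquad (y,z)\in(\R^*)^N\times\{\pm1\}^\nu,
\]
with at most $k$ nonzero coefficients. Here $z^S:=\prod_{i\in S}z_i$.

\begin{proposition}\label{prop:limit}
For each $z\in\{\pm1\}^\nu$, let $U_z\subset(\R^*)^N$ be a compact neighborhood of a point $a_z$, and put $U:=\bigcup_zU_z\times\{z\}$. Let $F,G_0,\dots,G_m$ be continuous on $U$, with $G_i>0$ everywhere and $F>0$ almost everywhere. Suppose that $F$ is a uniform limit on $U$ of finite sums $\sum_jG_{i_j}p_j^2$ with $p_j\in\mathcal L_k$. Then there is a nonzero $p\in\mathcal L_k$ such that, for every $z$, the function $p(\cdot,z)^2/F(\cdot,z)$ is integrable near $a_z$.
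\end{proposition}

\begin{proof}
Take the neighborhoods $U_z'$ of \eqref{eq:dom} and put $U':=\bigcup_zU'_z\times\{z\}$. Every sequence in $\mathcal L_k$ that is bounded in $L^2(U)$ has a subsequence converging uniformly on $U'$ to an element of $\mathcal L_k$. Indeed, Lemma~\ref{lem:coef} bounds $\sum_Sp_{\alpha,S}z^S$ along the sequence for each $\alpha$ and $z$, and hence bounds each $p_{\alpha,S}$. A diagonal subsequence converges coefficientwise. The limit has at most $k$ nonzero coefficients, and the convergence is uniform on $U'$ by \eqref{eq:dom}.

Fix $w\in U'$ with $F(w)>0$, and constants with $0<\gamma\le G_i\le\Gamma$ on $U$. For $0<\varepsilon\le F(w)/2$, take a sum $\sum_jG_{i_j}p_j^2$ within $\varepsilon$ of $F$ on $U$. Then
\[
\sum_jp_j(w)^2\ge\frac{F(w)}{2\Gamma},\qquad\sum_j\int_U\frac{p_j^2}{F+\varepsilon}\le\frac{\vol U}{\gamma}.
\]
Hence a scalar multiple $p_\varepsilon$ of one of the $p_j$ satisfies
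\[
p_\varepsilon(w)=1,\qquad\int_U\frac{p_\varepsilon^2}{F+\varepsilon}\le A:=\frac{2\Gamma\vol U}{\gamma F(w)}.
\]
The $p_\varepsilon$ are bounded in $L^2(U)$. Along a sequence $\varepsilon\to0$, they converge uniformly on $U'$ to some $p\in\mathcal L_k$. We have $p(w)=1$, and Fatou's lemma gives $\int_{U'}p^2/F\le A$.
\end{proof}

\subsection{The hierarchy without premultiplier}

The next lemma is essentially the diagonal case of the Hermitian rank inequalities of D'Angelo and Lebl \cite{dl} and of Al Helal and Lebl \cite{al}. We give a direct proof, which serves as the model for Lemma~\ref{lem:lines}.

\begin{lemma}\label{lem:terms}
A nonzero Laurent polynomial divisible by $\ell^d$ has at least $\binom{n+d}{d}$ terms.
\end{lemma}

\begin{proof}
Write it as $p=\ell^eu$, where $e\ge d$ and $\ell$ does not divide $u$. The operators $E_i:=x_i\,\partial/\partial x_i$ preserve the span of the monomials of $p$. So it suffices to show that the $E^\beta p$ with $\beta\in\mathbb N^n$, $|\beta|\le d$, are linearly independent. By induction on $|\beta|$,
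\[
E^\beta p\equiv\frac{e!}{(e-|\beta|)!}\,c^\beta x^\beta\,\ell^{\,e-|\beta|}u\pmod{\ell^{\,e-|\beta|+1}}.
\]
Suppose that $\sum_\beta\gamma_\beta E^\beta p=0$ is a nontrivial relation, and let $h$ be the largest $|\beta|$ with $\gamma_\beta\ne0$. Dividing by $\ell^{e-h}$ shows that the form $\sum_{|\beta|=h}\gamma_\beta c^\beta x^\beta$ vanishes on the hyperplane $\ell=0$. This hyperplane misses the origin, so the form is zero by homogeneity. As all $c_i$ are nonzero, this contradicts the choice of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Evaluation at $a$ gives $\lambda_k(f)\le\mu_k(f)\le0$. If $k\ge\binom{n+d}{d}$, then $f\in\Sigma_k$, so $\lambda_k(f)=0$.

Conversely, suppose that $\lambda_k(f+\eta\|x-a\|^2)\ge0$ for $\eta=0$, or for arbitrarily small $\eta>0$. Then $f$ is a locally uniform limit of elements of $Q_k$. Choose a strictly feasible point $a'\in(\R^*)^n$ with $\ell(a')=0$; such points exist near $a$. Apply Proposition~\ref{prop:limit} without sign variables, on a neighborhood of $a'$ where all $g_i$ are positive. It yields a nonzero Laurent polynomial $p$ with at most $k$ terms such that $p^2/\ell^{2d}$ is integrable near $a'$.

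Write $p=\ell^eu$ with $u$ not divisible by $\ell$. The hyperplane contains points arbitrarily close to $a'$ at which $u\ne0$. Integrability near such a point forces $2e-2d>-1$, that is, $e\ge d$. Lemma~\ref{lem:terms} now gives $k\ge\binom{n+d}{d}$.
\end{proof}

\subsection{The r-hierarchy below the threshold}

\begin{lemma}\label{lem:lines}
Let $b_0,\dots,b_\nu\in\R$ be algebraically independent over $\Q$, and put $\rho_z(b):=b_0+\sum_{i=1}^\nu b_iz_i$. Let $p(s,z)\in\mathcal L_k$ be nonzero, with $N=1$. If $p(\cdot,z)$ vanishes to order at least $d$ at $\rho_z(b)$ for every $z\in\{\pm1\}^\nu$, then $k\ge W(\nu,d)$.
\end{lemma}

\begin{proof}
After multiplication by a power of $s$, we may assume that $p$ is a polynomial in $s$. Let $\mathcal M$ be its set of monomials $s^jz^S$. The vanishing conditions are homogeneous linear equations in the coefficients of $p$, and their matrix has entries in $\Q[b]$. By algebraic independence, the rank of this matrix does not change when $b$ is replaced by indeterminates $B=(B_0,\dots,B_\nu)$. Hence there is a nonzero $\Q[B]$-linear combination $P(B,s,z)$ of $\mathcal M$ that is divisible by $(s-\rho_z(B))^d$ for every $z$.

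We first make the order of vanishing independent of $z$. For $1\le i\le\nu$, let $\iota_i$ change the signs of $B_i$ and $z_i$ together. These commuting involutions fix $\rho_z(B)$ and preserve the $\Q[B]$-span of $\mathcal M$. Replacing $P$ successively by a nonzero one of $P\pm\iota_iP$, we may assume that $\iota_iP=\pm P$ for all $i$. Then
\[
P(B,s,z)=\pm P\big((B_0,z_1B_1,\dots,z_\nu B_\nu),\,s,\,(1,\dots,1)\big).
\]
So there is a single $e\ge d$ such that, for every $z$,
\[
P(B,s,z)=(s-\rho_z(B))^e\,u_z(B,s),\qquad u_z\in\Q[B,s],\quad u_z(B,\rho_z(B))\ne0.
\]

For $j\ge0$ and $S\subseteq\{1,\dots,\nu\}$ with $j+|S|\le d$, put
\[
P_{j,S}:=\Big(\frac{\partial}{\partial B_0}\Big)^j\prod_{i\in S}\frac{\partial}{\partial B_i}\,P.
\]
There are $W(\nu,d)$ of these, and they lie in the $\Q(B)$-span of $\mathcal M$. With $h=j+|S|$ we have, for every $z$,
\[
P_{j,S}\equiv(-1)^h\frac{e!}{(e-h)!}\,z^S(s-\rho_z(B))^{e-h}u_z\pmod{(s-\rho_z(B))^{e-h+1}}.
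\]
Suppose that $\sum\gamma_{j,S}P_{j,S}=0$ is a nontrivial relation over $\Q(B)$, and let $h$ be the largest $j+|S|$ with $\gamma_{j,S}\ne0$. Divide by $(s-\rho_z(B))^{e-h}$ and set $s=\rho_z(B)$. This gives
\[
\sum_{|S|\le h}\gamma_{h-|S|,S}\,z^S=0\qquad\text{for all }z\in\{\pm1\}^\nu.
\]
The functions $z^S$ are linearly independent, which contradicts the choice of $h$. Thus the $P_{j,S}$ are independent, and $k\ge|\mathcal M|\ge W(\nu,d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that $\mu_k(f+\eta\|x-a\|^2)\ge0$ for $\eta=0$, or for arbitrarily small $\eta>0$. Then $f$ is a locally uniform limit of polynomials $\tilde f$ with $\|x\|^{2r}\tilde f\in Q_k$, where $r$ depends on $\tilde f$.

Order the variables so that $a_1=\dots=a_\nu=0$. For $v\in\R^n$, put $b_0:=\sum_{i>\nu}c_iv_i$ and $b_i:=c_iv_i$ for $1\le i\le\nu$. The linear map $v\mapsto b$ is onto, so there are points $v$ arbitrarily close to $a$ for which $b_0,\dots,b_\nu$ are algebraically independent. Parametrize $2^\nu$ punctured lines by
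\[
x(s,z):=s^{-1}(z_1v_1,\dots,z_\nu v_\nu,v_{\nu+1},\dots,v_n),\qquad s\in\R^*,\ z\in\{\pm1\}^\nu.
\]
On these lines,
\[
\|x(s,z)\|^{2r}=(\|v\|^rs^{-r})^2,\qquad F(s,z):=f(x(s,z))=s^{-2d}(s-\rho_z(b))^{2d}.
\]
As $v\to a$, we have $\rho_z(b)\to1$ and $x(\rho_z(b),z)\to a$. We may therefore fix $v$ as above so that each $G_i(s,z):=g_i(x(s,z))$ is positive for $s$ in a compact interval $U_z\subset\R^*$ centered at $\rho_z(b)$.

Every monomial in $x$ restricts to a multiple of some $s^jz^S$. Restrict the certificate for $\tilde f$ to the lines and divide it by the squared monomial $(\|v\|^rs^{-r})^2$. This gives $\tilde f(x(s,z))=\sum_jG_{i_j}p_j^2$ with $p_j\in\mathcal L_k$, whatever the value of $r$. By Proposition~\ref{prop:limit}, there is a nonzero $p\in\mathcal L_k$ such that $p(\cdot,z)^2/F(\cdot,z)$ is integrable near $\rho_z(b)$ for all $z$. So $p(\cdot,z)$ vanishes there to order at least $d$, and Lemma~\ref{lem:lines} gives $k\ge W(\nu,d)$.
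\end{proof}

\subsection{The r-hierarchy at the threshold}

Ahmadi and Majumdar \cite{am} treat even forms by applying P\'olya's theorem in the squared variables. We use the same substitution with the matrix version of that theorem, due to Scherer and Hol \cite{sh}:
\begin{quote}
If a symmetric matrix $P(t)$ of forms of equal degree is positive definite for all nonzero $t\ge0$, then all matrix coefficients of $(t_1+\dots+t_n)^rP(t)$ are positive semidefinite for large $r$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $v_j(x)$ be the vector of monomials of degree at most $d$ that are multilinear in the variables other than $x_j$. It has $W(n-1,d)\le k$ entries. Put $w:=\sum_{j=1}^n\|v_j\|^2$ and $t:=(x_1^2,\dots,x_n^2)$. We claim that, for every sum of squares $\sigma$ of degree at most $2d$ and every $\eta>0$,
\begin{equation}\label{eq:polya}
\|x\|^{2r}(\sigma+\eta w)\in\Sigma_k\qquad\text{for all large }r.
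\end{equation}

A monomial of degree at most $d$ is an entry of $v_j$ times a product of at most $d/2$ ratios $t_i/t_j$. So if $\deg p\le d$, then $t_j^dp=u(t)^Tv_j$ for a vector $u$ of forms of degree $d$. Consequently $t_j^{2d}\sigma=v_j^TP_j(t)v_j$, where $P_j$ is a matrix of forms of degree $2d$ that is positive semidefinite everywhere. By the pigeonhole principle,
\[
(t_1+\dots+t_n)^{2dn}=\sum_jh_j(t)\,t_j^{2d}
\]
for forms $h_j$ of degree $2d(n-1)$ with nonnegative coefficients. Therefore
\[
\|x\|^{4dn}(\sigma+\eta w)=\sum_jv_j^T\Big(h_j(t)P_j(t)+\eta(t_1+\dots+t_n)^{2dn}I\Big)v_j.
\]
The theorem of Scherer and Hol applies to each matrix on the right. After multiplication by a large power of $\|x\|^2$, the right-hand side becomes a sum of terms $x^{2\gamma}v_j^TAv_j$ with constant $A\succcurlyeq0$. These lie in $\Sigma_k$, which proves \eqref{eq:polya}.

Next, for every polynomial $\varphi$ there is $C>0$ with $C-\varphi\in Q_2$. Indeed,
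\[
R^2x^{2\alpha}-x_j^2x^{2\alpha}=x^{2\alpha}\Big(R^2-\|x\|^2+\sum_{i\ne j}x_i^2\Big)\in Q_1,
\]
so $R^{2|\alpha|}-x^{2\alpha}\in Q_1$ by induction. Adding $(1\pm x^\alpha)^2$ gives $1+R^{2|\alpha|}\pm2x^\alpha\in Q_2$, and we sum over the terms of $\varphi$.

Now let $f$ be any objective, and let $f-\lambda=\sum_i\sigma_ig_i$ be a Lasserre certificate of order $d$. Given $\varepsilon>0$, choose $\eta>0$ so small that $\varepsilon-\eta w\sum_ig_i\in Q_2$. Then
\[
f-\lambda+\varepsilon=\sum_{i=0}^m(\sigma_i+\eta w)g_i+\Big(\varepsilon-\eta w\sum_{i=0}^mg_i\Big).
\]
Since $k\ge2$ and $\|x\|^2Q_k\subseteq Q_k$, \eqref{eq:polya} shows that $\|x\|^{2r}(f-\lambda+\varepsilon)\in Q_k$ for large $r$. Hence $\mu_k(f)\ge\lambda$. For $f=\ell^{2d}$ we may take $\lambda=0$.
\end{proof}

\section{Discussion}\label{sec:disc}

The first question raised by Theorem~\ref{thm:main} is whether the counterexample has to change with $k$. Without the premultiplier it does not. Saunderson \cite{saunderson} constructed a convex quartic form in $272$ variables that is not a sum of squares; the existence of such forms in high dimension is due to Blekherman. Convex forms of even degree are nonnegative.

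\begin{theorem}\label{thm:single}
Let $F$ be a convex quartic form on $\R^n$ that is not a sum of squares. Let $a\in(\R^*)^n$ be strictly feasible for \eqref{eq:pop}, and put $f(x):=F(x-a)$, so that $\min_Kf=0$. For every $\eta>0$ there is $c>0$ such that
\[
\lambda_k(f)\le-c\,k^{-4-\eta}\qquad\text{for all }k\ge1.
\]
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $k$. Let $U\subset(\R^*)^n$ be a compact neighborhood of $a$ on which all $g_i$ are positive. We first show that every polynomial $p$ with at most $k$ terms satisfies
\begin{equation}\label{eq:jet}
|\partial^\beta p(a)|^2\le C_\beta\,k^{2|\beta|+1}\int_Up^2.
\end{equation}
Put $q(u):=p(a_1e^{u_1},\dots,a_ne^{u_n})$. The span $V$ of the exponentials in $q$ is translation invariant and has dimension at most $k$. Let $J$ be a small fixed cube centered at $0$. The squares of an orthonormal basis of $V\subset L^2(J)$ sum to at most $k/\vol J$ at some point $v\in J$. Hence $\varphi(v)^2\le(k/\vol J)\int_J\varphi^2$ for all $\varphi\in V$. Applying this to translates of $q$ gives $\max_Jq^2\le(k/\vol J)\int_{3J}q^2$. This is a known argument for Nikolskii-type inequalities; compare \cite{be00}.

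Borwein and Erd\'elyi \cite{be96} proved that $|\varphi'(0)|\le(2k/h)\max_{[-h,h]}|\varphi|$ for every real linear combination $\varphi$ of $k$ real exponentials in one variable. Applying this along coordinate lines, on nested cubes, gives $|\partial^\beta q(0)|\le C_\beta k^{|\beta|}\max_J|q|$. The chain rule now gives \eqref{eq:jet}.

Fix $D\ge2$. The sums of squares of degree at most $2D$ form a closed cone that does not contain $F$. Take a separating functional and add a small multiple of the Gaussian integral. We obtain $\Lambda$ with $\Lambda(F)<0$ and $\Lambda(P^2)>0$ for all nonzero $P$ of degree at most $D$. Extend $\Lambda$ by zero on the monomials of degree above $2D$.

For a polynomial $P(y)$, let $P'$ collect its terms of degree at most $D$, and $P''$ those of degrees $D+1,\dots,2D$. In terms of Euclidean norms of coefficient vectors,
\[
\Lambda(P^2)=\Lambda(P'^2)+2\Lambda(P'P'')\ge c_1\|P'\|^2-C\|P''\|^2
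\]
with $c_1>0$. For $0<\delta\le1$, the difference between $\Lambda(g_i(a+\delta y)P^2)$ and $g_i(a)\Lambda(P^2)$ is at most $C\delta(\|P'\|^2+\|P''\|^2)$ in absolute value. So there is $\delta_0>0$ such that
\begin{equation}\label{eq:local}
\Lambda\big(g_i(a+\delta y)P^2\big)\ge-C\|P''\|^2\qquad(0<\delta\le\delta_0).
\end{equation}

Suppose that $f+\varepsilon=\sum_jg_{i_j}p_j^2$, where $0<\varepsilon\le1$ and each $p_j$ has at most $k$ terms. Then $\sum_j\int_Up_j^2\le C$. Substitute $x=a+\delta y$ with $\delta\le\min(\delta_0,1/k)$ and apply $\Lambda$. By \eqref{eq:jet} and \eqref{eq:local},
\[
\delta^4\Lambda(F)+\varepsilon\Lambda(1)\ge-Ck(k\delta)^{2D+2}.
\]
Take $\delta:=\kappa k^{-(2D+3)/(2D-2)}$, so that the right-hand side equals $-C\kappa^{2D-2}\delta^4$. For a small constant $\kappa>0$ we obtain $\varepsilon\ge c\,k^{-4-10/(D-1)}$. It remains to choose $D$ large.
\end{proof}

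On the unit ball the Lasserre bound of order $d$ has error $O(d^{-2})$ \cite{slot}, which gives $\lambda_k(f)\ge-O(k^{-2/n})$ for large $k$. The limiting gap of this one convex problem thus lies between two negative powers of the width.

The second question is whether, for fixed $k$, large gaps are exceptional. They are in fact typical, even with the premultiplier.

\begin{proposition}\label{prop:dense}
Let $K$ be compact with a strictly feasible point, and let $k\ge1$ and $M>0$. Equip the convex polynomials with the uniform norm on $K$. Then $\mu_k(f)<\min_Kf-M$ for all $f$ in a dense open subset.
\end{proposition}

\begin{proof}
Let $a\ne0$ be strictly feasible. Let $U\subset\R^*$ be a compact interval centered at $1$ such that $sa$ is strictly feasible for $s\in U$. If $\|x\|^{2r}(f-\lambda)\in Q_k$, then
\[
f(sa)-\lambda=\sum_jg_{i_j}(sa)p_j(s)^2
\]
with Laurent polynomials $p_j$ having at most $k$ terms. By \eqref{eq:dom}, $p_j$ and its first two derivatives are bounded by $C\|p_j\|_{L^2(U)}$ on a fixed interval $[1-h_0,1+h_0]$. Summing over $j$ bounds the second derivative of $f(sa)$ there. So, for $0<h\le h_0$,
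\[
\Delta_hf:=\frac{f((1+h)a)-2f(a)+f((1-h)a)}{h^2}\le C'\big(\max_Kf-\lambda\big),
\]
where $C'$ does not depend on $f$, $\lambda$, $r$ or $h$. The conclusion therefore holds whenever
\[
\Delta_hf>C'\big(\max_Kf-\min_Kf+M\big)\quad\text{for some }h\in(0,h_0].
\]
This condition is open. To see that it is dense, put $\psi(x):=|a\cdot(x-a)|$, so that $\Delta_h\psi=2\|a\|^2/h$. For any convex $f$ and $\eta>0$, the function $f+\eta\psi$ satisfies the condition. Finally, $\psi$ is a uniform limit on $K$ of convex polynomials, because the Bernstein polynomials of a convex function of one variable are convex.
\end{proof}

The third question is one of scope. As stressed in \cite{response}, there are convergent hierarchies based on linear or second-order cone programming; see for instance \cite{ah}. They use other devices, such as products of constraints of unbounded length, additional variables or other premultipliers, and our results do not apply to them. Nor do they apply to problems without a strictly feasible point. We have shown that the bound in Theorem~\ref{thm:main}(ii) is sharp when $\nu=n-1$ and a ball constraint is present, and we make no such claim for smaller $\nu$.

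\section{Conclusion}\label{sec:concl}

The failure that Josz observed for binomial squares on the disc occurs for every fixed width and for every system of constraints with a strictly feasible point. Without a premultiplier, convergence on sum-of-squares-convex objectives of degree $2d$ requires blocks as large as the whole moment matrix of order $d$, however high the order of the relaxation. With the premultiplier $\|x\|^{2r}$, the required block size on the ball is exactly $\sum_{i=0}^d\binom{n-1}{i}(d+1-i)$.

\end{document}
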